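# A Sharp Mixing Threshold For Online Bootstrap Inference In Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online confidence intervals for temporal difference (TD) learning are usually justified by assuming that the Markov chain mixes geometrically. We determine how much mixing they need when the value function lies in the span of the features. With step sizes proportional to $t^{-\eta}$, averaged TD is asymptotically normal and its online bootstrap is consistent for all chains with mixing coefficients $O(t^{-a})$ if and only if $a>2(1-\eta)/(1+2\eta)$. This exponent is below $1/2$, far inside the range of non-summable dependence. The same threshold governs averaged stochastic gradient descent for smooth, well-specified convex losses. Below it, we find the worst-case error exponent and give a two-dimensional example in which bootstrap coverage tends to zero. We then construct a linear-memory procedure, with no tuning parameter, whose intervals are asymptotically exact for every ergodic chain.

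## 1 Introduction

Policy evaluation in reinforcement learning (RL) is often carried out on one long trajectory, by running TD learning and averaging the iterates. Ramprasad et al. (2023) proposed to attach confidence intervals to this estimate by running randomly reweighted copies of the recursion alongside it. Their method stores no past observations, and in their experiments it performs like the offline bootstrap.

Its validity rests on two conditions. The first concerns the noise at the solution. Independent weights cannot reproduce serial correlation, so the consistency theorem of that paper needs an additional hypothesis (Liu et al., 2023; Zeng et al., 2026). Martingale noise is enough, and it arises whenever the value function is linear in the features.

The second condition is uniform ergodicity, and its role is much less clear. It excludes, for example, episodic tasks whose episode lengths have polynomial tails. It also looks unnecessary. Under martingale noise the limiting variance contains no autocovariances, and the batch least-squares estimator (LSTD) is asymptotically normal on every ergodic chain. Does online inference need mixing at all?

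### Our Contributions

Write $\eta\in(1/2,1)$ for the step-size exponent and suppose the strong mixing coefficients are $O(t^{-a})$. The answer for the standard method is governed by

$$a_*=\frac{2(1-\eta)}{1+2\eta}.$$

First, we prove the central limit theorem and bootstrap consistency whenever $a>a_*$. The result covers on-policy TD, off-policy gradient TD (GTD) and convex stochastic gradient descent (SGD), without projection. For $\eta=3/4$, the value used by Ramprasad et al., any exponent above $1/5$ suffices.

Second, we show that both conclusions can fail for every $a\le a_*$. For $a<a_*$ the coverage can tend to zero, and for smaller $a$ averaging can be polynomially worse than not averaging. The cause is feedback from rewards to later features. The chain can keep each new feature orthogonal to the noise already accumulated, so that TD adds error without correcting any. The bootstrap misses this effect because its weights do not influence the chain.

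Third, we show that the threshold can be removed at linear memory cost. A different online procedure matches the limit law of LSTD and gives valid intervals on every ergodic chain. The same procedure remains valid under misspecification if the mixing coefficients are summable.

### Related Work

The central limit theorem for averaging is due to Polyak and Juditsky (1992), and the online bootstrap for independent data to Fang et al. (2018). The standard Markov theory uses a solution of the Poisson equation (Liang, 2010; Fort, 2015; Borkar et al., 2025). At the mixing rates considered here, the series defining that solution need not converge. Recent work sharpens the Gaussian approximation under Markov noise (Samsonov et al., 2025; Cai et al., 2026). The closest bootstrap result is that of Zeng et al. (2026), which assumes uniform geometric ergodicity.

Györfi and Walk (1996) study averaged regression with ergodic data. Kouritzin and Sadeghi (2015) obtain almost sure rates for linear recursions under long-range dependence. Bresler et al. (2020) show that constant-step SGD can lose a factor of the mixing time on a finite chain. We know of no earlier necessary and sufficient mixing exponent for averaging or its bootstrap.

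Several tools are borrowed. The dyadic decomposition in Lemma S3 is that of the stochastic sewing lemma (Lê, 2020). The example adapts the orthogonal adversary of Abernethy et al. (2008), and is in the spirit of the feedback examples of Lai and Wei (1982). The new procedure combines frozen reference points (Frostig et al., 2015), a one-step correction (as in Kallus and Uehara, 2022), a search over gains (Mårtensson, 1985) and block multipliers (Liu et al., 2023).

Section 2 gives the setting and Section 3 the two algorithms. Section 4 states the results, Section 5 constructs the example, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2 Background

### 2.1 Linear Stochastic Approximation Under Markov Noise

Let $(X_t)$ be a stationary Markov chain with natural filtration $(\mathcal F_t)$, and write $E_t$ for expectation given $\mathcal F_t$. We observe $A_t=A(X_t)\in\mathbb R^{d\times d}$ and $b_t=b(X_t)\in\mathbb R^d$, with means $\bar A$ and $\bar b$. The target is $\theta_*=\bar A^{-1}\bar b$. From a deterministic $\theta_0$, the recursion is

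$$\theta_t=\theta_{t-1}+\alpha_t(b_t-A_t\theta_{t-1}),\qquad \alpha_t=\alpha_0t^{-\eta},\qquad \bar\theta_N=\frac1N\sum_{t=1}^N\theta_t, \tag{2.1}$$

where $\alpha_0>0$ and $1/2<\eta<1$.

Put $\xi_t=b_t-A_t\theta_*$ and $M_N=\sum_{t\le N}\xi_t$. We seek an interval for $v^\top\theta_*$, where $v$ is fixed. Define

$$u_*=\bar A^{-\top}v,\qquad \sigma^2=\lim_{N\to\infty}N^{-1}E(u_*^\top M_N)^2.$$

The limit exists in each setting below, and we assume $\sigma>0$. The error of LSTD is $(\sum_{t\le N}A_t)^{-1}M_N$, so $\sigma^2$ is its asymptotic variance in the direction $v$.

### 2.2 Policy Evaluation In Reinforcement Learning

Let $X_t$ be the transition from $s_{t-1}$ to $s_t$, with reward $r_t$. Write $\phi_t=\phi(s_t)$ for the features and $\gamma\in[0,1)$ for the discount factor. On-policy TD is (2.1) with

$$A_t=\phi_{t-1}(\phi_{t-1}-\gamma\phi_t)^\top,\qquad b_t=r_t\phi_{t-1}.$$

For GTD, multiply these quantities by the importance ratio and call the results $C_t$ and $c_t$. The recursion then acts on a vector of twice the length, with

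$$A_t=\begin{pmatrix}0&-C_t^\top\\ C_t&G_t\end{pmatrix},\qquad b_t=\begin{pmatrix}0\\ c_t\end{pmatrix},\qquad G_t=I\ \text{ or }\ \phi_{t-1}\phi_{t-1}^\top .$$

The problem is *realizable* if the value function of the target policy is linear in $\phi$. Taking $v$ to be a mean feature vector, padded with zeros for GTD, makes $v^\top\theta_*$ the value under the corresponding reference distribution.

## 3 Method

### 3.1 Online Bootstrap Algorithms

**Algorithm 1** (Ramprasad et al., 2023). Alongside (2.1), run $B$ replicates of

$$\hat\theta_t=\hat\theta_{t-1}+\alpha_tW_t(b_t-A_t\hat\theta_{t-1}),\qquad \hat\theta_0=\theta_0.$$

The weights are bounded and i.i.d., have mean and variance one, and are independent of the data. The estimate and the bootstrap deviation are

$$V_N=v^\top\bar\theta_N,\qquad \Delta_N=\frac1N\sum_{t\le N}v^\top(\hat\theta_t-\theta_t).$$

The second algorithm moves its iterate only a few times per doubling of the sample size. A probe vector decides how many moves are needed.

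**Algorithm 2.** Let $(m_i)_{i\ge1}=(1;\,1,2;\,1,2,4;\,\dots)$. Start with $\vartheta=u=0$ and $i=1$. Epoch $j=0,1,\dots$ consists of the times $2^j\le t<2^{j+1}$ and proceeds as follows.

1. Divide the epoch into $m=m_i$ equal batches. Set $y$ to coordinate vector number $1+(j\bmod d)$.
2. Hold $\vartheta,u,y$ fixed during each batch. At its end, with $\hat A,\hat b$ denoting the batch means, set
$$\vartheta\leftarrow\vartheta+\frac{\hat b-\hat A\vartheta}{\sqrt m},\qquad u\leftarrow u+\frac{v-\hat A^\top u}{\sqrt m},\qquad y\leftarrow y-\frac{\hat Ay}{\sqrt m}.$$
3. At the end of the epoch, increase $i$ by one if $|y|>1/(8\sqrt d)$.

Let $\vartheta_t,u_t$ be the values in force at time $t$. Put $g_t=b_t-A_t\vartheta_t$ and $Y_k=u_{k^2}^\top\sum_{(k-1)^2<t\le k^2}g_t$. The estimate and the bootstrap deviation are

$$V_N=\frac1N\sum_{t\le N}v^\top\vartheta_t+\frac1N u_N^\top\sum_{t\le N}g_t,\qquad \Delta_N=\frac1N\sum_{k^2\le N}Z_kY_k,$$

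where each replicate uses its own independent standard normal $Z_k$.

Only matrix-vector products are accumulated. The algorithm therefore stores $O(d+B)$ numbers.

### 3.2 Constructing Confidence Intervals

For either algorithm, let $q_p$ be the $p$-quantile of $\Delta_N$ given the data. The interval of level $1-p$ is

$$[V_N+q_{p/2},\ V_N+q_{1-p/2}]. \tag{3.1}$$

We work with exact conditional quantiles, which corresponds to $B\to\infty$. Write $P^*$ for probability given the data. We call a procedure *valid* if

$$\sqrt N(V_N-v^\top\theta_*)\Rightarrow\mathcal N(0,\sigma^2) \tag{3.2}$$

and

$$\sup_x\big|P^*(\Delta_N\le x)-P(V_N-v^\top\theta_*\le x)\big|\to0\quad\text{in probability}. \tag{3.3}$$

Together these imply that the coverage of (3.1) tends to $1-p$.

## 4 Distributional Consistency Results

### 4.1 Averaging Above The Threshold

**(A1)** The chain is stationary and ergodic, $A$ and $b$ are bounded, and every eigenvalue of $\bar A$ has positive real part.

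**(A2)** $E_{t-1}\xi_t=0$.

For realizable TD and GTD, (A2) is the Bellman equation.

**(A3)** There are uniformly bounded, adapted, symmetric matrices $D_t$ such that

$$E_{t-1}\big[A_t+A_t^\top-D_t+D_{t-1}\big]\succeq0 .$$

This prevents exponential growth of the error during an atypical stretch of the trajectory. It is automatic for both RL algorithms. For TD take $D_t=-\gamma\phi_t\phi_t^\top$ and use $2x(x-\gamma y)\ge\gamma(x^2-y^2)$. For GTD take $D_t=0$.

Let $\operatorname{mix}(k)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $s$, all $E\in\mathcal F_s$ and all $F\in\sigma(X_t:t\ge s+k)$.

**(M$_a$)** $\operatorname{mix}(k)=O(k^{-a})$.

Define

$$\kappa=\frac{3}{2(1+a)}-\eta,\qquad a_1=\min\Big\{\frac12,\frac{1-\eta}{\eta}\Big\}.$$

Then $a_*<a_1$, and $\kappa<1/2$ exactly when $a>a_*$.

**Proposition 4.1.** *Assume (A1)–(A3) and (M$_a$), with $0<a<a_1$. Then $\theta_N-\theta_*=O_P(N^{-\eta/2}\log N)$, and for every $\epsilon>0$,*

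$$N(\bar\theta_N-\theta_*)=\bar A^{-1}M_N+O_P(N^{\kappa+\epsilon}).$$

The reweighted recursion satisfies the same expansion, which leads to the first main result.

**Theorem 4.2.** *Assume (A1)–(A3) and (M$_a$), with $a>a_*$. Then Algorithm 1 is valid.*

For concatenated i.i.d. episodes with aperiodic lengths, Lemma S5 shows that a finite moment of the length of any order above $3/(1+2\eta)$ is enough. A moment of order $3/2$ works for every $\eta$.

Linearity is not essential. Replace $b_t-A_t\theta$ in (2.1) and in Algorithm 1 by $-\nabla F(\theta,X_t)$. Set $\xi_t=-\nabla F(\theta_*,X_t)$ and $A_t=\nabla^2F(\theta_*,X_t)$.

**Theorem 4.3.** *Let $F(\cdot,x)$ be convex, with a Hessian that is bounded and Lipschitz uniformly in $x$. Suppose that $\xi_t$ is bounded, $\bar A\succ0$, and (A2) and (M$_a$) hold with $a>a_*$. Then Algorithm 1 is valid for SGD.*

### 4.2 Failure At And Below The Threshold

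**Theorem 4.4.** *Fix $\gamma\in[0,1)$. Each statement below holds for TD on some irreducible, aperiodic, positive recurrent Markov reward process with countably many states. The process is realizable and satisfies (A1)–(A3), with $d=2$, $\sigma>0$ and $\bar A$ a multiple of the identity.*

*(i) Given $0<a<a_*$, condition (M$_a$) holds, and for every $\epsilon>0$,*

$$P\big(|v^\top(\bar\theta_N-\theta_*)|\ge N^{\kappa-1-\epsilon}\big)\to1 .$$

*The coverage of (3.1) for Algorithm 1 tends to zero at every fixed level.*

*(ii) Condition (M$_{a_*}$) holds, and Algorithm 1 satisfies neither (3.2) nor (3.3).*

*(iii) Given any deterministic step sizes with $\alpha_t\downarrow0$ and $t\alpha_t\uparrow\infty$, we have $\sqrt N|v^\top(\bar\theta_N-\theta_*)|\to\infty$ in probability along a subsequence.*

In these examples TD coincides with least-squares SGD. The thresholds in Theorems 4.2 and 4.3 are therefore both exact, including the endpoint.

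Part (i) also shows that the exponent in Proposition 4.1 is attained below the threshold. If $a<(1-\eta)/(2+\eta)$, then $\kappa-1>-\eta/2$, so the average is polynomially less accurate than the last iterate.

### 4.3 Inference Without A Mixing Rate

Part (iii) rules out a universal repair by any monotone schedule of the kind used for averaging. Algorithm 2 avoids the obstruction.

**Theorem 4.5.** *Assume (A1). Algorithm 2 is valid if either*

*(a) condition (A2) holds, or*

*(b) $\sum_k\operatorname{mix}(k)<\infty$.*

Case (a) imposes no mixing condition. Case (b) permits misspecified features and includes every uniformly ergodic chain. The algorithm is the same in both cases, and neither requires (A3).

## 5 The Counterexample

The chain runs through i.i.d. cycles. Call a state *blank* if its feature vector and outgoing reward are zero. A cycle draws a positive integer $L$, with $EL<\infty$, and has three phases.

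1. **Accumulation ($2L$ steps).** Set $R_0=0$. For $i=1,\dots,L$, visit a state with unit feature $f_i$, collect a fair random sign $\varepsilon_i$ as reward, and visit a blank state. Put $R_i=R_{i-1}+\varepsilon_if_i$. The vector $f_1$ is $(1,0)$ or $(0,1)$ with equal probability. For $i\ge2$, take $f_i\perp R_{i-1}$, with first nonzero coordinate positive.
2. **Waiting ($10L+1$ steps).** Visit blank states.
3. **Recovery ($4L$ steps).** Repeat $L$ times the pattern $(1,0)$, blank, $(0,1)$, blank, with zero rewards.

The state records $L$, the position in the cycle and the random choices made so far in it. The cycle length is $T=16L+1$, so the chain is aperiodic when $L$ can equal both 1 and 2. We start it in stationarity and take $v=(1,0)$.

All expected rewards vanish, so the problem is realizable with $\theta_*=0$. No two consecutive states have nonzero features, so $A_t=\phi_{t-1}\phi_{t-1}^\top$ for every $\gamma$. The law of the walk $(R_i)$ is invariant under a quarter turn. Hence $\bar A$ and $E\xi_t\xi_t^\top$ are positive multiples of the identity.

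The exponent $\kappa$ can be read off from this construction. By Pythagoras, $|R_L|=\sqrt L$. Orthogonality prevents TD from correcting the accumulated noise, so the first phase creates an error of size $\alpha\sqrt L$. The second phase enters that error into the average about $10L$ times. If $P(L>k)\asymp k^{-1-a}$, the longest cycle before time $N$ has $L\approx N^{1/(1+a)}$. It contributes about $\alpha_NL^{3/2}\approx N^\kappa$ to the sum of the iterates. Section S2 gives the proof.

## 6 Discussion and Future Work

### 6.1 Scope

The results are asymptotic, for a fixed stationary problem with bounded data. The example is designed to attain the worst case, and we have not measured the size of its effect in benchmark environments. Algorithm 2 needs one auxiliary vector for each functional of interest.

### 6.2 Open Questions

Theorem 4.4 settles the rate $O(k^{-a_*})$ but leaves open whether $o(k^{-a_*})$ suffices. It would also be useful to find the threshold for Q-learning, whose update is neither smooth nor a gradient.

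# SUPPLEMENTARY MATERIAL

## S1 Proofs for Section 4.1

Assume (A1) and (M$_a$), with $0<a<a_1$. Constants $c,C$ may depend on the problem but not on time. We use mixing only through the standard inequality

$$E|E_sY-EY|\le4\operatorname{mix}(k), \tag{S1.1}$$

valid when $|Y|\le1$ depends on times $s+k$ and later. It remains true when the i.i.d. weights are added to the chain and the filtration, as one sees by integrating out the future weights.

Put $S_{s,t}=\sum_{s<u\le t}(A_u-\bar A)$. By (S1.1) and boundedness,

$$E\|E_sS_{s,s+k}\|\le Ck^{1-a},\qquad E\|E_sS_{s,s+k}\|^2\le Ck^{2-a}. \tag{S1.2}$$

To cover all applications at once, consider

$$z_t=(I-\alpha_tA'_t)z_{t-1}+\alpha_t\zeta_t. \tag{S1.3}$$

Here $z_0$ is deterministic and $(\zeta_t)$ is a uniformly bounded martingale difference sequence. The matrices $A'_t$ are adapted and uniformly bounded, and satisfy (A3). We require $\|A'_t-A_t\|\le\epsilon_0$ after some deterministic time, where $\epsilon_0\le1$ is fixed in Lemma S1. Except in Theorem 4.3, $A'_t=A_t$. Write

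$$\Phi_{s,t}=(I-\alpha_tA'_t)\cdots(I-\alpha_{s+1}A'_{s+1}).$$

In the next three lemmas, $n$ is a large power of two and all times lie in $[n/2,3n]$. Set

$$\alpha=\alpha_n,\qquad \ell=\lceil h/\alpha\rceil,\qquad \rho_k=\alpha\sqrt k\log n,$$

where $h\ge1$ is a constant. Every step size in this range lies in $[\alpha/3,2\alpha]$. An event is *overwhelming* if its complement has probability $O(n^{-10})$.

Call the window $(s,s+\ell]$ *good* if

$$\max_{s<w\le s+\ell}\Big\|\sum_{s<u\le w}\alpha_u(A_u-\bar A)\Big\|\le\epsilon_0.$$

**Lemma S1.** *One can choose $h$ and $\epsilon_0$ so that $\|\Phi_{s,s+\ell}\|\le1/64$ on every good window. A window fails to be good with probability at most $C\ell^{-a}$. On an overwhelming event, for all $0<t-s\le\ell$,*

$$|z_t-\Phi_{s,t}z_s|\le C\rho_{t-s},\qquad \|\Phi_{s,t}-I\|\le C\alpha(t-s). \tag{S1.4}$$

*Proof.* Let $\bar\Phi$ denote the product formed with $\bar A$. A quadratic Lyapunov function for $\bar A$ gives $\|\bar\Phi_{s,s+\ell}\|\le Ce^{-ch}$. Fix $h$ to make this at most $1/128$. Telescoping gives

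$$\Phi_{s,t}-\bar\Phi_{s,t}=-\sum_{s<u\le t}\bar\Phi_{u,t}\,\alpha_u(A'_u-\bar A)\,\Phi_{s,u-1}.$$

Within a window, the outer factors are bounded and change by $O(\alpha)$ per step. On a good window the partial sums of the middle factor are $O(\epsilon_0)$. Summation by parts bounds the right side by $C\epsilon_0$, which we make at most $1/128$.

The partial sums defining a good window also change by $O(\alpha)$ per step. If their maximum exceeds $\epsilon_0$, one of a bounded number of them, at fixed grid times, exceeds $\epsilon_0/2$. By (S1.1), each has second moment at most $C\alpha^2\ell^{2-a}\le C\ell^{-a}$. Chebyshev's inequality gives the second claim.

Put $Q_{s,t}=\sum_{s<u\le t}\alpha_u\zeta_u$. By Azuma's inequality, $|Q_{s,t}|\le\rho_{t-s}$ for all $s<t$ on an overwhelming event. Now

$$z_t=\Phi_{s,t}z_s+Q_{s,t}-\sum_{s<u\le t}\alpha_u\Phi_{u,t}A'_uQ_{s,u-1}.$$

Products over at most $\ell$ steps are bounded, and (S1.4) follows. ∎

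**Lemma S2.** *There is an integer constant $c_0\ge3$ such that, for $k_0=c_0\ell$, $k_0\le k\le n/\log^3n$ and $n\le t\le2n$,*

$$P\Big(\max_{t\le u\le t+k}|z_u|>16\rho_k\Big)\le Ck^{-a}\log^2n .$$

*Proof. Step 1: an energy inequality.* Let $H_u=z_u^\top(I+\alpha_uD_u)z_u$. For large $u$ it lies between $|z_u|^2/2$ and $2|z_u|^2$. Put $K_u=A'_u+A_u'^\top-D_u+D_{u-1}$. Expanding (S1.3) and using $\alpha_{u-1}-\alpha_u=O(\alpha_u^2)$ gives

$$H_u-H_{u-1}=2\alpha_uz_{u-1}^\top\zeta_u-\alpha_uz_{u-1}^\top K_uz_{u-1}+O\big(\alpha_u^2(1+|z_{u-1}|^2)\big).$$

Since $E_{u-1}K_u\succeq0$,

$$H_u\le H_{u-1}+\nu_u+C\alpha_u^2(1+|z_{u-1}|^2), \tag{S1.5}$$

where $\nu_u$ is a martingale difference with $|\nu_u|\le C\alpha_u(|z_{u-1}|+|z_{u-1}|^2)$. This holds for all large $u$. As $\sum\alpha_u^2<\infty$, taking expectations yields $\sup_uE|z_u|^2<\infty$.

*Step 2: growth is slow.* Fix $s\in[n/2,2n]$ and let $x=\max(|z_s|,\rho_k)$. Stop at the first $u\in(s,s+k]$ with $|z_u|>4x$, or at $s+k$ if there is none. Since $\rho_k\le1$, the stopped increments satisfy $|\nu_u|\le C\alpha x^2/\rho_k$. The last terms in (S1.5) sum to at most $x^2$ for large $n$.

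If the level $4x$ is crossed, $H$ rises from at most $2x^2$ to more than $8x^2$. The stopped martingale then exceeds $5x^2$. Conditionally on $\mathcal F_s$, Azuma's inequality bounds the probability of this by $e^{-c\log^2n}$. Hence, on an overwhelming event,

$$|z_u|\le4\max(|z_s|,\rho_k)\quad\text{for all }s\in[n/2,2n],\ s\le u\le s+k. \tag{S1.6}$$

*Step 3: most blocks halve the error.* Consider the $J=\lceil\log^2n\rceil$ consecutive blocks of length $k$ that end at $t$. The first and last windows of a block are at least $k/3$ apart. Both fail to be good with probability at most

$$C\ell^{-2a}+Ck^{-a}\le Ck^{-a},$$

because $\ell^2\ge n\ge k$. Thus, outside probability $CJk^{-a}$, every block contains a good window.

Work on this event and on (S1.4) and (S1.6). Let $x=\max(|z_s|,\rho_k)$ at the start of a block. At the start of its good window, $|z|\le4x$. At the end of that window, $|z|\le x/16+C\rho_\ell\le x/8$, if $c_0$ is large. At the end of the block, therefore,

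$$|z|\le\max(x/2,4\rho_k).$$

By Step 1, the event $|z_{t-Jk}|\le n^5$ is overwhelming. After $J$ blocks we obtain $|z_t|\le4\rho_k$. One more use of (S1.6) finishes the proof. ∎

For $n\le t<2n$, let $z^\flat_t$ be the projection of $z_t$ onto the ball of radius

$$\bar\rho=16\rho_{k_0}\asymp\sqrt\alpha\log n.$$

For the finitely many early times not covered by the lemmas, put $z_t^\flat=z_t$. This projection is used only in the analysis.

**Lemma S3.** *For $n<N\le2n$,*

$$E\Big|\sum_{n<t\le N}(A_t-\bar A)z^\flat_{t-1}\Big|\le C\bar\rho\,\big(n^{1/(1+a)}+n\alpha^a\big)\log^2n .$$

*Proof.* Projection onto the ball satisfies

$$|x^\flat-y^\flat|\le\frac{2\bar\rho\,|x-y|}{\max(\bar\rho,|x|)}.$$

For $n\le s<s+k<2n$ with $k\le\ell$, (S1.4) therefore gives

$$|z^\flat_{s+k}-z^\flat_s|\le C(\rho_k+\alpha k\bar\rho)\le C\bar\rho\sqrt{\alpha k}.$$

For larger $k$ the difference is at most $2\bar\rho$. Since $a<1/2$, on an overwhelming event we have in both cases

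$$|z^\flat_{s+k}-z^\flat_s|\le C\bar\rho\,(\alpha k)^a. \tag{S1.7}$$

Split $(n,N]$ into $O(\log n)$ intervals whose lengths are powers of two, and let $I$ be one of them. Let $K$ be the largest power of two not exceeding $\min(|I|,n^{1/(1+a)})$. For $k=1,2,4,\dots,K$, partition $I$ into blocks $(s,s+k]$ and define

$$\Sigma_k=\sum_{\text{blocks}}(E_sS_{s,s+k})\,z_s^\flat .$$

The sum over $I$ in the statement differs from $\Sigma_1$ by a martingale of $L^2$ norm at most $C\bar\rho\sqrt n$. At the coarsest scale, (S1.2) gives

$$E|\Sigma_K|\le C\bar\rho|I|K^{-a}\le C\bar\rho n^{1/(1+a)}.$$

A block $(s,t]$ of length $2k$, with midpoint $w$, contributes

$$(E_wS_{w,t}-E_sS_{w,t})\,z_s^\flat+(E_wS_{w,t})\,(z_w^\flat-z_s^\flat)$$

to $\Sigma_k-\Sigma_{2k}$. The first terms form a martingale difference sequence across blocks. By (S1.2), their sum has $L^2$ norm at most

$$C\bar\rho\sqrt{nk^{1-a}}\le C\bar\rho n^{1/(1+a)}.$$

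By (S1.2) and (S1.7), the second terms have total $L^1$ norm at most

$$C\frac nk\,k^{1-a}\,\bar\rho(\alpha k)^a+C\bar\rho n^{-9}\le C\bar\rho n\alpha^a.$$

Summing over the scales and the intervals proves the lemma. ∎

Define

$$\kappa_0=\max\Big\{\frac1{1+a}-\frac\eta2,\ 1-\eta\Big(\frac12+a\Big)\Big\}.$$

Since $a<1/2$ and $\eta<1/(1+a)$, we have $\eta/2<\kappa_0<\kappa$.

**Lemma S4.** *Almost surely $z_t\to0$. Moreover $z_N=O_P(N^{-\eta/2}\log N)$, and for every $\epsilon>0$,*

$$\sum_{t\le N}|z_t-z_t^\flat|=O_P(N^{\kappa+\epsilon}), \tag{S1.8}$$

$$\Big|\sum_{t\le N}(z_t-\bar A^{-1}\zeta_t)\Big|\le C\sum_{t\le N}|z_t-z^\flat_t|+C\sum_{t\le N}|(A_t'-A_t)z_{t-1}|+O_P(N^{\kappa_0+\epsilon}). \tag{S1.9}$$

*Proof.* The bound on $z_N$ is Lemma S2 with $k=k_0$.

Take $\epsilon$ small and $k_1=\lceil n^{1/(1+a)+\epsilon}\rceil$. Covering $[n,2n]$ by blocks of length $k_1$ gives

$$P\Big(\max_{n\le t\le2n}|z_t|>16\rho_{k_1}\Big)\le Cnk_1^{-1-a}\log^2n\le Cn^{-\epsilon}\log^2n .$$

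This is summable over powers of two. Almost surely the maximum is at most $16\rho_{k_1}$ for all large $n$, and so $z_t\to0$.

For $n\le t<2n$, apply Lemma S2 at the scales $k=k_0,2k_0,4k_0,\dots\le k_1$. We obtain

$$E\big[|z_t|\,\mathbf 1\{\bar\rho<|z_t|\le16\rho_{k_1}\}\big]\le C\sum_k\rho_{2k}k^{-a}\log^2n\le C\alpha k_1^{1/2-a}\log^3n\le Cn^{\kappa-1+\epsilon}.$$

Summation over $t$ and $n$, followed by Markov's inequality, proves (S1.8).

Finally, rearranging (S1.3) and summing by parts gives

$$\bar A\sum_{t\le N}z_{t-1}=\sum_{t\le N}\zeta_t-\sum_{t\le N}(A_t'-\bar A)z_{t-1}-\frac{z_N}{\alpha_N}+\frac{z_0}{\alpha_1}+\sum_{t<N}\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)z_t .$$

Separate $A'_t-A_t$ in the second sum on the right. In what remains of that sum and in the last sum, write $z=z^\flat+(z-z^\flat)$. Lemma S3, summed over powers of two, bounds the first projected sum by $O_P(N^{\kappa_0+\epsilon})$. The other projected sum and the boundary terms are $O_P(N^{\eta/2}\log N)$. This proves (S1.9). ∎

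### Proof of Proposition 4.1

Apply Lemma S4 with $z_t=\theta_t-\theta_*$, $\zeta_t=\xi_t$ and $A'_t=A_t$. ∎

### Proof of Theorem 4.2

Decrease $a$ if necessary, so that $a_*<a<a_1$. Then $\kappa<1/2$. Proposition 4.1 and the central limit theorem for stationary ergodic martingale differences give (3.2).

In the enlarged filtration, $E_{t-1}[W_tA_t]=E_{t-1}A_t$ and $E_{t-1}[W_t\xi_t]=0$. The same expansion therefore applies to the reweighted recursion. Subtracting the two expansions yields

$$\sqrt N\Delta_N=\frac1{\sqrt N}\sum_{t\le N}(W_t-1)u_*^\top\xi_t+o_P(1). \tag{S1.10}$$

Given the data, the summands are independent, centered and bounded. Their average variance tends almost surely to $\sigma^2$ by the ergodic theorem, so the conditional Lindeberg theorem applies. By Markov's inequality, the conditional probability that the remainder exceeds any fixed level tends to zero in probability. The normal distribution function is continuous, and (3.3) follows. ∎

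### Proof of Theorem 4.3

Put $A_t(z)=\int_0^1\nabla^2F(\theta_*+sz,X_t)\,ds$. Then $A_t(z)\succeq0$ and $\|A_t(z)-A_t\|\le C|z|$. The error $z_t=\theta_t-\theta_*$ satisfies the recursion in (S1.3) with $A'_t=A_t(z_{t-1})$ and $\zeta_t=\xi_t$.

We first show that $z_t\to0$. Let $q_t=z_{t-1}^\top A_t(z_{t-1})z_{t-1}\ge0$. Then

$$E_{t-1}|z_t|^2\le(1+C\alpha_t^2)|z_{t-1}|^2+C\alpha_t^2-2\alpha_tE_{t-1}q_t .$$

By supermartingale convergence, $|z_t|$ converges almost surely. Taking expectations shows that $\sum\alpha_tq_t<\infty$ almost surely.

Let $\lambda$ be the least eigenvalue of $\bar A$. Choose $k$ such that $k^{-1}\sum_{t\le k}A_t\succeq\lambda I/2$ with positive probability. By ergodicity, such stretches of length $k$ start at a set of times of positive density.

Suppose $\lim|z_t|>\delta>0$, and write $\omega_t=z_{t-1}/|z_{t-1}|$. By convexity, $z^\top A_t(z)z$ is nondecreasing along rays. Thus, for large $t$,

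$$q_t\ge\delta^2(\omega_t^\top A_t\omega_t-C\delta).$$

The direction $\omega_t$ changes by $o(1)$ across a stretch. For small $\delta$, the sum of $q_t$ over each late stretch is therefore bounded below by a positive constant. This contradicts $\sum\alpha_tq_t<\infty$. Hence $z_t\to0$.

Now let $\Pi$ project onto a ball so small that $\|A_t(\Pi z)-A_t\|\le\epsilon_0$. After a fixed time $t_0$, replace $A_t(z)$ by $A_t(\Pi z)$. The modified recursion coincides with the original with probability tending to one as $t_0\to\infty$. Lemma S4 applies to it with $D_t=0$ and $a_*<a<a_1$. The extra term in (S1.9) is at most

$$C\sum_{t\le N}|z_{t-1}|^2=O_P(N^{1-\eta}\log^2N+N^{\kappa+\epsilon})=o_P(\sqrt N).$$

Here we used $|z|^2\le2|z^\flat|^2+2|z-z^\flat|$ for $|z|\le1$, and (S1.8).

The argument also applies to the reweighted recursion, since the weight integrates to one in each conditional expectation. Both linear expansions hold, and the proof of Theorem 4.2 gives the result. ∎

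## S2 Proofs for Section 4.2

**Lemma S5.** *Consider a stationary concatenation of i.i.d. cycles whose length $T$ is aperiodic and satisfies $P(T>k)=O(k^{-1-a})$, where $0<a<1$. Then (M$_a$) holds.*

*Proof.* Let $U_k$ be the probability of a renewal at time $k$, given one at time zero. Under these hypotheses the renewal theorem with remainder gives $|U_k-1/ET|=O(k^{-a})$ (Rogozin, 1973; Gouëzel, 2004).

Decompose according to the start of the current cycle. At time $t$ after a renewal, the total variation distance from stationarity is at most

$$\sum_{k\le t}|U_{t-k}-1/ET|\,P(T>k)+\sum_{k>t}\frac{P(T>k)}{ET}=O(t^{-a}).$$

In stationarity, the probability of no renewal in the next $t/2$ steps is also $O(t^{-a})$. Conditioning on the first renewal proves the claim. ∎

From now on the chain is that of Section 5. Let $\Lambda=\Lambda_N$. Among the cycles numbered between $N/(3ET)$ and $N/(2ET)$, call one *marked* if

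$$\Lambda\le L\le2\Lambda\quad\text{and}\quad |v^\top R_L|\ge\sqrt{L/2}.$$

Given $L$, the second condition has probability at least $1/2$, by the quarter-turn symmetry. The number $\mathcal K$ of marked cycles is thus binomial, with mean at least $cN\,P(\Lambda\le L\le2\Lambda)$.

**Lemma S6.** *Let $\alpha_t\downarrow0$, with $t\alpha_t$ nondecreasing. Suppose $\Lambda=o(N)$ and $Ne^{-\alpha_N\Lambda}=o(\Lambda)$. Then*

$$P\big(N|v^\top\bar\theta_N|<\alpha_N\Lambda^{3/2}\big)\le E\Big[2^{-\mathcal K}\binom{\mathcal K}{\lfloor\mathcal K/2\rfloor}\Big]+o(1).$$

*Proof.* With probability tending to one, all the cycles under consideration start in $[N/4,3N/4]$. Work on this event, which depends only on cycle lengths. Every marked cycle then ends before $N$.

By linearity, $\theta_t$ is a term due to $\theta_0$ plus one response for each cycle. The response $z_t$ of a cycle solves (2.1) from zero, with all other cycles' rewards set to zero.

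Fix a marked cycle. Let $\beta_i$ be the step size at its $i$th accumulation update, and $z^{(i)}$ the response just after that update. Since $f_i\perp R_{i-1}$,

$$z^{(i)}-\beta_iR_i=(I-\beta_if_if_i^\top)(z^{(i-1)}-\beta_iR_{i-1}).$$

The matrix has norm at most one, so

$$|z^{(i)}-\beta_iR_i|\le(\beta_1-\beta_L)\sqrt L=o(\beta_L\sqrt L).$$

The last equality holds because $t\alpha_t$ is nondecreasing and $L=o(N)$.

It follows that $|z_t|\le(1+o(1))\beta_L\sqrt L$ throughout the cycle. During the waiting phase $v^\top z_t$ is constant, with absolute value at least $(2^{-1/2}-o(1))\beta_L\sqrt L$. Recovery multiplies $|z_t|$ by at most $e^{-\alpha_NL}$, and later steps cannot increase it. For large $N$, therefore,

$$\Big|\sum_{t\le N}v^\top z_t\Big|\ge\Big(\frac{10}{\sqrt2}-6-o(1)\Big)\beta_LL^{3/2}\ge\alpha_N\Lambda^{3/2}.$$

Reversing all reward signs in one cycle preserves its law, its features and whether it is marked. It negates that cycle's response and changes no other. Condition on everything except these overall signs for the marked cycles. Then $Nv^\top\bar\theta_N$ is a constant plus $\mathcal K$ terms with independent fair signs, each of size at least $\alpha_N\Lambda^{3/2}$.

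Erdős (1945) showed that a sum of $K$ fair signed terms, each of size at least $x$, lies in a given open interval of length $2x$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. This proves the lemma. ∎

For $\mathcal K\ge1$, the quantity inside the expectation is at most $\min(1/2,\mathcal K^{-1/2})$.

**Lemma S7.** *Suppose (M$_a$) holds for this chain, with $0<a<a_1$, and use the step sizes in (2.1). For Algorithm 1 and every $\epsilon>0$,*

$$N\Delta_N=\sum_{t\le N}(W_t-1)u_*^\top\xi_t+o_P(\sqrt N)+O_P(N^{\kappa_0+\epsilon}).$$

*Proof.* The difference $\hat\theta_t-\theta_t$ satisfies the recursion in (S1.3), with $A'_t=A_t$ and noise

$$(W_t-1)\phi_{t-1}\delta_t,\qquad \delta_t=r_t-\phi_{t-1}^\top\hat\theta_{t-1}.$$

Truncate $\delta_t$ to $[-2,2]$. Call the resulting bounded martingale difference $\zeta_t$, and let $z_t$ be the corresponding solution from zero. Lemma S4, applied to the reweighted recursion, gives $\hat\theta_t\to0$. The truncation therefore acts only finitely often.

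Each recovery pattern before time $t$ contracts by a factor at most $1-\alpha_t$, once the step sizes are at most one. These patterns have positive density. Almost surely, for large $t$,

$$\|\Phi_{\lfloor t/2\rfloor,t}\|\le\exp(-ct^{1-\eta}). \tag{S2.1}$$

Consequently $\sum_t|\hat\theta_t-\theta_t-z_t|<\infty$ almost surely.

Now condition on the data. For a unit vector $x$, put $x_s=\Phi_{s,t}^\top x$. Then $x^\top z_t=\sum_{s\le t}\alpha_sx_s^\top\zeta_s$ is a sum of martingale differences in the weights. Its $s$th term is bounded by $C\alpha_s|\phi_{s-1}^\top x_s|$. When $\alpha_s\le1$,

$$\alpha_s(\phi_{s-1}^\top x_s)^2\le|x_s|^2-|x_{s-1}|^2.$$

Telescope this for $s>t/2$, and use (S2.1) for $s\le t/2$. The sum of the squared bounds is at most $C\alpha_t$ for large $t$.

Azuma's inequality and the Borel–Cantelli lemma now give $|z_t|\le\sqrt{\alpha_t}\log t$ eventually, almost surely. Since $\bar\rho\ge16\sqrt{\alpha_n}\log n$, we have $z_t=z_t^\flat$ eventually. By (S1.9),

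$$\sum_{t\le N}z_t=\bar A^{-1}\sum_{t\le N}\zeta_t+O_P(N^{\kappa_0+\epsilon}).$$

Finally, $\zeta_t-(W_t-1)\xi_t$ is a bounded martingale difference that tends to zero almost surely. Its partial sums are $o_P(\sqrt N)$. ∎

### Proof of Theorem 4.4

For (i) and (ii), take $P(L=k)$ proportional to $k^{-2-a}$. Lemma S5 gives (M$_a$), and $E\mathcal K\ge cN\Lambda^{-1-a}$.

(i) Take $\Lambda=N^{1/(1+a)-\epsilon/2}$, with $\epsilon$ so small that this exponent exceeds $\eta$. Then $\mathcal K\to\infty$ in probability. Lemma S6 gives $N|v^\top\bar\theta_N|\ge N^{\kappa-\epsilon}$ with probability tending to one.

By Lemma S7 and Markov's inequality, each fixed conditional quantile of $N\Delta_N$ is $O_P(N^{1/2}+N^{\kappa_0+\epsilon})$. Since $\kappa>\max(1/2,\kappa_0)$, this is $o_P(N^{\kappa-\epsilon})$ for small $\epsilon$. The interval misses the true value, zero, with probability tending to one.

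(ii) Now $a=a_*$ and $\kappa=1/2$. Take $\Lambda=xN^{1/(1+a)}$, with $x\ge1$ fixed. Lemma S6 gives

$$\liminf_N P\big(\sqrt N|v^\top\bar\theta_N|\ge\alpha_0x^{3/2}\big)\ge\tfrac12\liminf_NP(\mathcal K\ge1)\ge cx^{-1-a},$$

where $c$ does not depend on $x$. For large $x$ this exceeds the normal tail, so (3.2) fails. Since $\kappa_0<1/2$, Lemma S7 gives (S1.10). The conditional law of $\sqrt N\Delta_N$ still converges to $\mathcal N(0,\sigma^2)$, so (3.3) fails as well.

(iii) Choose increasing $N_k$ with $\alpha_{N_k}\le1$ and $\Gamma_k:=N_k\alpha_{N_k}\ge2^{4k}$. Put $\Lambda_k=\lceil N_k\Gamma_k^{-1/2}\rceil$. Assign mass $\Gamma_k^{1/4}/N_k$ to $L=\Lambda_k$. These masses sum to at most $\sum_k\Gamma_k^{-3/4}<1$. Divide the remaining mass between 1 and 2. Then

$$EL\le2+2\sum_k\Gamma_k^{-1/4}<\infty.$$

Along $N_k$, the hypotheses of Lemma S6 hold and $E\mathcal K\ge c\Gamma_k^{1/4}\to\infty$. Hence $\sqrt{N_k}\,|v^\top\bar\theta_{N_k}|\ge\Gamma_k^{1/4}$ with probability tending to one. ∎

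## S3 Proofs for Section 4.3

### Proof of Theorem 4.5

In both cases,

$$E\max_{t\le N}|M_t|^2\le CN,\qquad N^{-1/2}u_*^\top M_N\Rightarrow\mathcal N(0,\sigma^2). \tag{S3.1}$$

In case (a), these are Doob's inequality and the martingale central limit theorem. In case (b), they are the maximal inequality and central limit theorem for bounded, centered, stationary sequences with summable strong mixing coefficients (Rio, 2017, Chapters 3 and 4).

*Step 1: the number of batches stabilizes.* By the ergodic theorem,

$$e_j:=2^{-j}\max_{t<2^{j+1}}\Big\|\sum_{s\le t}(A_s-\bar A)\Big\|\to0$$

almost surely, and also in $L^2$ by boundedness. For fixed $m$, all $m$ batch means in epoch $j$ thus tend to $\bar A$. The product of the epoch's update matrices tends to

$$P_m=(I-\bar A/\sqrt m)^m.$$

A Lyapunov norm gives $\|P_m\|\le Ce^{-c\sqrt m}$. Choose a power of two $m^\circ$ with $\|P_{m^\circ}\|<1/(8\sqrt d)$. If $i$ increased infinitely often, the algorithm would reach $m^\circ$ at arbitrarily late epochs. From such an epoch onward it would always pass the test in step 3, a contradiction.

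So $m$ is eventually constant, and every late test is passed. The probe cycles through the coordinates, so each column of $P_m$ has norm at most $1/(8\sqrt d)$. Hence $\|P_m\|\le1/8$. The epoch products for both $\vartheta$ and $u$ eventually have norm at most $1/4$.

*Step 2: the estimate.* The forcing term in the recursion for $u-u_*$ is $m^{-1/2}(\bar A-\hat A)^\top u_*$, which tends to zero. Thus $u_t\to u_*$ almost surely.

Let $M_j^*=\max_{t<2^{j+1}}|M_t|$. A batch mean of $\xi_t$ in epoch $j$ has norm at most $2m2^{-j}M^*_j$. Iterating the contraction shows that, throughout epoch $j$,

$$|\vartheta_t-\theta_*|\le C_\omega\Psi_j,\qquad \Psi_j=4^{-j}+\sum_{i\le j}4^{i-j}2^{-i}M_i^*. \tag{S3.2}$$

Here $C_\omega$ denotes an almost surely finite random constant. By (S3.1), $\|\Psi_j\|_{L^2}\le C2^{-j/2}$.

The definition of $V_N$ gives the identity

$$N(V_N-v^\top\theta_*)=u_N^\top M_N+\sum_{t\le N}(v-A_t^\top u_N)^\top(\vartheta_t-\theta_*).$$

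The iterate $\vartheta_t$ is constant on each batch, including the last incomplete one. The final sum is therefore at most

$$C_\omega\sum_{j\le\log_2N}2^j\Psi_j\,\big(e_j+|u_N-u_*|\big)$$

in absolute value. By Cauchy–Schwarz, $E\sum_j2^j\Psi_je_j=o(\sqrt N)$. Also $E\sum_j2^j\Psi_j=O(\sqrt N)$. The final sum is thus $o_P(\sqrt N)$, and (S3.1) gives (3.2).

*Step 3: the bootstrap.* Given the data, $\sqrt N\Delta_N$ is centered normal with variance $N^{-1}\sum_{k^2\le N}Y_k^2$. It suffices to show that this tends to $\sigma^2$ in probability.

Put $\Xi_k=M_{k^2}-M_{(k-1)^2}$ and $Y_k^0=u_*^\top\Xi_k$. The blocks have length at most $2\sqrt N$, so

$$\frac1N\sum_{k^2\le N}(Y_k-Y_k^0)^2\le\frac2N\sum_{k^2\le N}|u_{k^2}-u_*|^2|\Xi_k|^2+\frac{C_\omega}{\sqrt N}\sum_{t\le N}|\vartheta_t-\theta_*|^2 .$$

The first term is $o_P(1)$, because $u_t\to u_*$ and $E\sum_{k^2\le N}|\Xi_k|^2\le CN$. The second is $O_P(N^{-1/2}\log N)$ by (S3.2). We may therefore replace $Y_k$ by $Y_k^0$.

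In case (a), the variables

$$(Y_k^0)^2-\sum_{(k-1)^2<t\le k^2}(u_*^\top\xi_t)^2$$

are martingale differences with second moments $O(k^2)$. Their sum is $O_P(N^{3/4})$. The ergodic theorem then gives $N^{-1}\sum_{k^2\le N}(Y_k^0)^2\to\sigma^2$ in probability.

In case (b), put $\Upsilon_k=(Y_k^0)^2/(2k-1)$. By stationarity and (S3.1), $\Upsilon_k$ converges in distribution to $\sigma^2\chi_1^2$, and its mean tends to $\sigma^2$. The sequence is therefore uniformly integrable. After truncation at a fixed level, the covariances between nonadjacent terms tend to zero as their indices grow, by mixing.

The weights $(2k-1)/N$ have maximum tending to zero and sum tending to one. Chebyshev's inequality applies to the weighted average of the truncated terms, and uniform integrability removes the truncation. Again $N^{-1}\sum_{k^2\le N}(Y_k^0)^2\to\sigma^2$ in probability. This proves (3.3) in both cases. ∎
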